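\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\res}{\operatorname{res}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\hn}[1]{\|#1\|_{H}}
\newcommand{\PPAD}{\textsf{PPAD}}

\title{The Perron--Frobenius Threshold Is Sharp for Computing\\ Eigenvectors of Multi-homogeneous Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Perron--Frobenius theory of order-preserving multi-homogeneous mappings assumes that the homogeneity matrix has spectral radius $\rho\le1$. We show that this is the exact boundary of tractability for computing a positive eigenvector. Fix the homogeneity matrix up to a scalar factor, and consider mappings with blocks of dimension $n$ whose values lie in a unit ball of the Hilbert metric. For $\rho>1$, a damped power method reaches the residual $1-1/\rho+\eps$ in a number of steps independent of $n$. We prove that, for large $n$, every randomized black-box algorithm needs $e^{cn}$ evaluations to reach the residual $c(1-1/\rho)$, where $c>0$ does not depend on $\rho$ or $n$. This holds even for log-convex mappings with a unique positive eigenvector. The same threshold governs two explicit problems at inverse polynomial accuracy. For fixed $m$ and rational $p>1$, finding a positive $\ell^p$-eigenvector of a positive, not necessarily symmetric, tensor of order $m$ takes polynomial time if $p\ge m$ and is \PPAD-complete if $p<m$. Third order multilinear PageRank with fixed rational parameter $\alpha$ takes polynomial time if $\alpha\le1/2$ and is \PPAD-complete if $1/2<\alpha<1$.
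\end{abstract}

\section{Introduction}
Much of the appeal of Perron--Frobenius theory is that the positive eigenvector it provides can also be computed. Gautier, Tudisco and Hein \cite{GTH} extended the nonlinear theory \cite{LN} to order-preserving multi-homogeneous mappings. They found that it is governed by one number, the spectral radius $\rho(A)$ of the homogeneity matrix $A$. When $\rho(A)<1$ the mapping contracts a weighted Hilbert metric and the power method converges. When $\rho(A)=1$ the same conclusion holds under a primitivity assumption. These results cover the main spectral problems for nonnegative tensors in the corresponding range of exponents \cite{FGH,GTH2}.

Many problems of interest have $\rho(A)>1$, among them the $Z$-eigenvector problem for nonnegative tensors. Multilinear PageRank \cite{GLY} has an analogous threshold at $\alpha=1/2$. Beyond the threshold, convergence can be recovered from additional contraction coefficients \cite{GHT}, and Newton and continuation methods often work in practice \cite{GLY,MP}. On the negative side, uniqueness can fail \cite{CZ}, and many tensor problems with a prescribed or extremal eigenvalue are NP-hard \cite{HL}. Neither fact prevents one from computing \emph{some} positive eigenvector, whose existence follows from Brouwer's theorem. It is therefore natural to ask whether $\rho(A)\le 1$ is a limitation of the contraction method or of the problem.

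We prove that it is a limitation of the problem. For mappings with values in a unit Hilbert ball, the contraction principle applied to a power of the mapping gives residuals arbitrarily close to $1-1/\rho(A)$, at a cost independent of the dimension. Our main result, Theorem \ref{lower}, states that improving this residual by a certain constant factor requires exponentially many evaluations. It holds for every homogeneity matrix with $\rho(A)>1$ and for all randomized algorithms that access the mapping through its values and derivatives. It needs no complexity assumption. It persists when the mapping is log-convex, as the mappings induced by nonnegative tensors are, and when the positive eigenvector is unique. We then show that the threshold is also sharp for explicitly given positive tensors and for multilinear PageRank. At inverse polynomial accuracy, both problems become \PPAD-complete as soon as the threshold is crossed.

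For general Lipschitz mappings, exponential lower bounds go back to Hirsch, Papadimitriou and Vavasis \cite{HPV}; see \cite{Bab} for randomized algorithms. We use their idea of a hidden path, and the idea of Rubinstein \cite{Rub} of writing its vertices with an error-correcting code. Their mappings are not order-preserving, and order matters. Indeed, for one block and $\rho(A)\le1$ it implies nonexpansiveness in the sup norm of the logarithms, and for nonexpansive self-mappings of a cube polynomially many queries suffice even at high accuracy \cite{CLY}. Smale \cite{Sma} showed how to hide arbitrary dynamics in a competitive system by adding a large term along one direction. Applied directly to $n$ coordinates, this device multiplies the degree of homogeneity by about $n$, or else divides the residual by about $n$. To lose only a constant, we place the hidden path on the edges of a simplex of exponential dimension. We then obtain order preservation and convexity together from a strongly concave maximization over this simplex. To our knowledge the three lower bounds below are new.

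Section \ref{setting} describes the setting. Section \ref{upper} contains the upper bound and Section \ref{main} the exponential lower bound. Sections \ref{tensors} and \ref{pagerank} treat positive tensors and multilinear PageRank. Each of Sections \ref{upper}--\ref{pagerank} opens with its result and a discussion, and the proofs follow.

\section{Setting, overview and notation}\label{setting}

\subsection{Approximate eigenvectors of multi-homogeneous mappings}
Let $\K_+=(\R^n_+)^d$, let $\K_{++}$ be its interior, and let $A$ be a nonnegative $d\times d$ matrix without zero rows. As in \cite{GTH}, we consider continuous order-preserving mappings $F=(F_1,\dots,F_d)\colon\K_+\to\K_+$ such that $F(\K_{++})\subset\K_{++}$ and
\[
F_i(\alpha_1x_1,\dots,\alpha_dx_d)=\Big(\prod_{l=1}^d\alpha_l^{A_{il}}\Big)F_i(x)\qquad\text{for all }\alpha_1,\dots,\alpha_d>0 .
\]
We call $A$ the homogeneity matrix of $F$. A vector $x\in\K_+$ with nonzero blocks is an eigenvector if $F_i(x)=\lambda_ix_i$ for all $i$. Uniqueness is always meant up to scaling of the blocks. Given a norm on each block and positive weights $b$ with sum one, the spectral radius $r_b(F)$ is the supremum of $\prod_i\lambda_i^{b_i}$ over the eigenvectors whose blocks have norm one.

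Let $\mu(u,v)=\ln\max_{j,k}(u_jv_k)/(v_ju_k)$ be the Hilbert metric on $\R^n_{++}$.

\begin{defi}
The \emph{residual} of $x\in\K_{++}$ is $\res_F(x)=\max_i\mu(F_i(x),x_i)$. We denote by $\B(A,n)$ the set of mappings $F$ as above which satisfy $\mu(F_i(x),\ones)\le1$ for all $i$ and all $x\in\K_{++}$.
\end{defi}

The residual is the largest logarithmic gap between the upper and lower Collatz--Wielandt ratios of a block. It vanishes exactly at the positive eigenvectors. The radius $1$ is a normalization. If $\mu(F_i(x),\ones)\le D_0$, then $x\mapsto F(x^{D_0})^{1/D_0}$ belongs to $\B(A,n)$, and this change of variables divides residuals by $D_0$. We call $F$ \emph{log-convex} if every coordinate of $y\mapsto\ln F(e^y)$ is convex.

\begin{ex}\label{extensor}
Let $T$ be a tensor of order $m\ge2$ and dimension $n$ with positive entries, and let $p>1$. Put $(Tx^{m-1})_j=\sum T_{jj_2\dots j_m}x_{j_2}\cdots x_{j_m}$. The positive $\ell^p$-eigenvectors of $T$, that is, the positive solutions of $Tx^{m-1}=\lambda x^{p-1}$, are the positive eigenvectors of
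\[
F_T(x)=(Tx^{m-1})^{1/(p-1)} .
\]
This mapping is log-convex, with $d=1$ and $A=(m-1)/(p-1)$. Its values satisfy $\mu(F_T(x),\ones)\le\ln(\max T/\min T)/(p-1)$.
\end{ex}

A \emph{black-box algorithm} knows $A$ and $n$, and adaptively chooses points $x\in\K_{++}$ at which $F$ is evaluated. Only the number of evaluations is counted. In the lower bound an evaluation may return the whole germ of $F$ at $x$, and so all derivatives or subdifferentials that exist there.

\subsection{Notation}
Powers, logarithms, exponentials and positive parts of vectors are taken entrywise, and $\circ$ is the entrywise product. We write $[k]=\{1,\dots,k\}$. The probability simplex on a finite set $V$ is $\Delta_V$, and $\Delta_k=\Delta_{[k]}$. For a real vector $y$ let
\[
\hn{y}=\max_jy_j-\min_jy_j .
\]
This is a seminorm which vanishes on multiples of $\ones$, and $\mu(u,v)=\hn{\ln u-\ln v}$.

\subsection{Preliminary results}
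We need three known facts about multi-homogeneous mappings. First, order preservation and homogeneity give (see \cite[Section 3.1]{GTH})
\begin{equation}\label{lip}
\mu(F_i(x),F_i(x'))\le\sum_{l=1}^dA_{il}\,\mu(x_l,x'_l)\qquad\text{for all }x,x'\in\K_{++}.
\end{equation}
Second, an order-preserving multi-homogeneous self-mapping of $\K_{++}$ extends continuously to $\K_+$ if $A^\top b\le b$ for some positive $b$ \cite[Section 2.3]{GTH}. Applying this to a small positive power of the mapping removes the condition. So it suffices to define our mappings on $\K_{++}$. Third, every $F\in\B(A,n)$ has a positive eigenvector, by Brouwer's theorem on the product of the unit Hilbert balls.

The class \PPAD\ \cite{Pap} is the standard class for search problems whose solutions are guaranteed by Brouwer's theorem. It contains the problem of finding a point moved by at most $\eps$ by a self-mapping of a cube or simplex, provided that a Lipschitz constant is given and the mapping can be evaluated to any precision in polynomial time \cite{Pap,EY}. In all explicit problems below, the inverse of the accuracy is written in unary. Our reductions start from the following theorem of Chen, Deng and Teng \cite{CDT}, in the symmetric form obtained from the construction of \cite{GKT}.

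\begin{thm}\label{nash}
Given a rational matrix $B\in[1,2]^{k\times k}$ and an accuracy $\xi\in(0,1)$, it is \PPAD-hard to find $z\in\Delta_k$ such that
\begin{equation}\label{eq}
\max_j(Bz)_j\le z^\top Bz+\xi .
\end{equation}
\end{thm}

\section{What the contraction principle achieves}\label{upper}
In this section and the next, $A_0$ is a fixed nonnegative $d\times d$ matrix without zero rows and with spectral radius $1$. For $\rho>0$ we set
\[
A=\rho A_0,\qquad \gamma=\max\{0,\,1-1/\rho\}.
\]
Every homogeneity matrix has this form, with $\rho=\rho(A)$. The following bound applies the contraction argument of \cite{GTH} to a power of $F$. It is a version of Goebel's minimal displacement estimate \cite{Goe}, and we include it for comparison.

\begin{thm}\label{easy}
Let $F\in\B(A,n)$ and $0<\eps\le1/2$. Put $t=(1-\eps/2)(1-\gamma)$, $x^0=\ones$ and $x^{k+1}=F(x^k)^t$. Then $\res_F(x^k)\le\gamma+\eps$ for all $k\ge C\eps^{-1}\ln(1/\eps)$, where $C$ depends only on $A_0$.
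\end{thm}

\begin{proof}
Let $\delta^k_i=\mu(x^{k+1}_i,x^k_i)$. We have $\delta^0\le\ones$ and $tA\le(1-\eps/2)A_0$, so \eqref{lip} gives $\delta^k\le(1-\eps/2)^kA_0^k\ones$. The entries of $A_0^k$ are $O(k^{d-1})$. Hence $\delta^k_i\le\eps/2$ for the stated $k$. Finally,
\[
\mu(F_i(x^k),x_i^k)\le(1-t)\,\mu(F_i(x^k),\ones)+\delta_i^k\le\gamma+\eps.\qedhere
\]
\end{proof}

\section{An exponential lower bound beyond the threshold}\label{main}
If $\rho\le1$, Theorem \ref{easy} reaches every residual at a cost independent of $n$. If $\rho>1$, its guarantee stops at $\gamma$. Our main result shows that every subexponential method stops there too, up to a constant factor.

\begin{thm}\label{lower}
Fix $A_0$ and the weights $b$. There are $c>0$ and $n_0$ such that, for every $\rho>1$ and $n\ge n_0$, there is a finite family $\mathcal F\subset\B(\rho A_0,n)$ with the following properties.
\begin{enumerate}
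\item Every $F\in\mathcal F$ is log-convex and has exactly one positive eigenvector.
\item Suppose that a randomized black-box algorithm returns, for every $F\in\mathcal F$ and with probability at least $2/3$, a point $x$ with $\res_F(x)\le c\gamma$. Then it makes at least $e^{cn}$ evaluations in the worst case.
\item The same lower bound holds for estimating $r_b(F)$ within a factor $e^{c\gamma}$.
\end{enumerate}
\end{thm}

The residual $c\gamma$ is optimal up to the constant, by Theorem \ref{easy}. The exponential rate in part 2 is optimal as well for fixed $\rho$. Indeed, by \eqref{lip}, a grid of $e^{O(n)}$ points in the product of the unit balls contains a point with any prescribed positive residual.

Since $c$ does not depend on $\rho$, the transition is abrupt. For instance, when $\rho=1+1/n$, the residual $2/n$ costs $O(n\ln n)$ evaluations, whereas the residual $c/(2n)$ costs $e^{cn}$. The mappings in $\mathcal F$ are not of the form $F_T$; those are the subject of Section \ref{tensors}.

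The proof is completed at the end of Subsection \ref{blocks}. Throughout, $\delta=1/100$.

\subsection{A Lipschitz mapping with a hidden fixed point}
Let $V$ be a set with $M+1\ge3$ elements and let $v_0\in V$ be fixed. A \emph{path} is an ordering $v_0,v_1,\dots,v_M$ of $V$. A \emph{probe} at $v\in V$ reveals the predecessor and the successor of $v$, or reports that they do not exist.

\begin{lem}\label{probe}
If the path is uniformly random, an adaptive sequence of at most $M/20$ probes contains $v_M$ with probability at most $1/18$.
\end{lem}

\begin{proof}
Suppose that $k$ probes have missed $v_M$. They have revealed at most $2k$ edges. These divide $V$ into segments, at least $M-2k$ of which do not contain $v_0$. Given the answers, the latter segments occur in uniformly random order. So the next probe is $v_M$ with probability at most $1/(M-2k)\le10/(9M)$. Summing over the probes gives the claim.
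\end{proof}

Let $e_r\in\Delta_V$ be the unit vector of $v_r$. The next lemma adapts the construction of \cite{HPV} to the edges of the simplex.

\begin{lem}\label{hidden}
There is an absolute constant $L_0$ such that for every path there is a mapping $g\colon\Delta_V\to\Delta_V$ with the following properties.
\begin{enumerate}
\item[(a)] $\|g(q)-g(q')\|_1\le L_0\|q-q'\|_\infty$ for all $q,q'$.
\item[(b)] If $\|q-e_M\|_\infty\le\delta$, then $g(q)=e_M$.
\item[(c)] If $\|g(q)-q\|_\infty\le\delta/2$, then $\|q-e_M\|_\infty\le\delta/2$.
\item[(d)] The restriction of $g$ to $\{q':\|q'-q\|_\infty\le\delta\}$ is determined by at most six probes, namely those at the vertices $v$ with $q_v>1/3$ and at their neighbours on the path.
\end{enumerate}
\end{lem}

\begin{proof}
Define a curve $\Gamma\colon\R\to\Delta_V$ by $\Gamma(r+u)=(1-u)e_r+ue_{r+1}$ for integers $0\le r<M$ and $u\in[0,1]$. Extend it by $e_0$ to the left and by $e_M$ to the right. Comparing the coordinates $v_r$ and $v_{r+2}$ shows that
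\begin{equation}\label{move}
\|\Gamma(\tau+1)-\Gamma(\tau)\|_\infty\ge1/2\qquad\text{for }0\le\tau\le M-1 .
\end{equation}
Let $\varrho(q)$ be the $\ell^\infty$-distance from $q$ to the curve.

Suppose that $\varrho(q)\le3\delta$, and let $\bar q$ be a nearest point of the curve. The vector $(q-3\delta\ones)_+$ lies between $\bar q-6\delta\ones$ and $\bar q$. So it is supported on the two ends of an edge containing $\bar q$, and its sum lies in $[1-12\delta,1]$. After normalization it equals $\Gamma(\tau(q))$ for a unique $\tau(q)\in[0,M]$. Normalization does not decrease the two coordinates, and afterwards they sum to one. Hence each is within $6\delta$ of the corresponding coordinate of $\bar q$, and
\begin{equation}\label{near}
\|\Gamma(\tau(q))-q\|_\infty\le9\delta .
\end{equation}
Let $\sigma(q)$ be the number $3-2\varrho(q)/\delta$ truncated to $[-1,1]$. Let $w(q)$ be the number $\varrho(q)/\delta-2$ truncated to $[0,1]$. Set
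\[
g(q)=(1-w(q))\,\Gamma\big(\tau(q)+\sigma(q)\big)+w(q)\,e_0\quad\text{if }\varrho(q)\le3\delta,
\]
and $g(q)=e_0$ otherwise. Thus points close to the curve move forwards, points somewhat further away move backwards, and remote points are sent to $e_0$.

(a) As $g$ is bounded, we may assume $\|q-q'\|_\infty\le\delta$. The functions $\sigma$ and $w$ are $(2/\delta)$-Lipschitz, and $\Gamma$ is $2$-Lipschitz into $\ell^1$. Suppose that both points are within $3\delta$ of the curve. Some vertex $v_r$ has $q_{v_r}\ge1/2-3\delta$, so $v_r$ belongs to the supports of both $(q-3\delta\ones)_+$ and $(q'-3\delta\ones)_+$. Both supports then lie in $\{v_{r-1},v_r,v_{r+1}\}$. Hence $|\tau(q)-\tau(q')|\le C\|q-q'\|_\infty$ with $C$ absolute, and the claim follows. If instead $\varrho(q')>3\delta$, then $\|g(q)-g(q')\|_1\le2(1-w(q))=2|w(q')-w(q)|$.

(b) Here $\tau(q)=M$, $\sigma(q)=1$ and $w(q)=0$.

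(c) Suppose first that $g(q)$ lies on the curve. Then $\varrho(q)\le\delta/2$, so $g(q)=\Gamma(\tau+1)$ with $\tau=\tau(q)$. By \eqref{near} this point is within $10\delta$ of $\Gamma(\tau)$. Now \eqref{move} forces $\tau>M-1$. Hence $g(q)=e_M$, as required.

Suppose next that $g(q)$ is not on the curve. Then $0<w(q)<1$, so $\sigma(q)=-1$. Moreover $\Gamma(\tau-1)$ is not on the first edge, so $\tau>2$. Thus $\Gamma(\tau)$ and $\Gamma(\tau-1)$ vanish at $v_0$. By \eqref{near},
\[
w(q)=g(q)_{v_0}\le q_{v_0}+\delta/2\le10\delta .
\]
It follows that $\|\Gamma(\tau-1)-\Gamma(\tau)\|_\infty\le w(q)+\delta/2+9\delta<1/2$. This contradicts \eqref{move}.

(d) Every point of the curve has a coordinate of size at least $1/2$. If the point is within $3\delta$ of $q'$, then this coordinate belongs to a vertex $v$ with $q_v\ge1/2-4\delta>1/3$. There are at most two such vertices. The edges incident to them determine $\min\{\varrho(q'),3\delta\}$. The point $\Gamma(\tau(q')+\sigma(q'))$, when it is needed, lies within two edges of one of them.
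\end{proof}

\subsection{An order-preserving convex encoding}
We now represent the simplex $\Delta_V$ in dimension $n=O(\ln|V|)$.

\begin{lem}\label{code}
There is an absolute constant $c_0>0$ such that, for all large $n$, there are a set $V$ with $|V|\ge e^{c_0n}$ and nonempty sets $C_v\subset[n]$, $v\in V$, of equal size, with $|C_u\cap C_v|\le(\delta/4)|C_v|$ for $u\ne v$.
\end{lem}

\begin{proof}
Let $Q=8/\delta$ and $k=\lfloor n/Q\rfloor$. By Hoeffding's inequality, a fixed word of $[Q]^k$ agrees in more than $\delta k/4$ positions with at most a fraction $e^{-\delta^2k/32}$ of all words. A greedy choice therefore gives a set $V$ of at least $e^{\delta^2k/32}$ words with pairwise agreement at most $\delta k/4$. Take $C_v=\{(i,v(i)):i\in[k]\}$, and identify $[k]\times[Q]$ with a subset of $[n]$.
\end{proof}

Fix such sets; they do not depend on the path. For $q\in\Delta_V$ and $y\in\R^n$ define
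\[
E(q)=\sum_{v\in V}q_v\ones_{C_v},\qquad a_v(y)=\frac1{|C_v|}\sum_{j\in C_v}y_j,\qquad \psi(y,q)=\langle q,a(y)\rangle-\tfrac12\|q\|_2^2 .
\]
Let $\varphi(y)=\max_{q\in\Delta_V}\psi(y,q)$. The maximum is attained at the Euclidean projection $D(y)$ of $a(y)$ onto $\Delta_V$. By strong concavity,
\begin{equation}\label{concave}
\psi(y,q)\le\varphi(y)-\tfrac12\|q-D(y)\|_2^2\qquad\text{for all }q\in\Delta_V .
\end{equation}

\begin{lem}\label{decode}
For all $y,y'\in\R^n$ and $q\in\Delta_V$, we have
\[
\|D(y)-D(y')\|_\infty\le\hn{y-y'}\qquad\text{and}\qquad\|D(E(q))-q\|_\infty\le\delta/4 .
\]
\end{lem}

\begin{proof}
The projection of $a\in\R^V$ is $(a-m(a)\ones)_+$, where $m(a)$ is the number which makes the sum equal to one. The function $m$ is order-preserving and $m(a+t\ones)=m(a)+t$. So $m(a)-m(a')$ lies between the smallest and the largest entry of $a-a'$. Hence the projections of $a$ and $a'$ are at $\ell^\infty$-distance at most $\hn{a-a'}$. The first claim now follows from $\hn{a(y)-a(y')}\le\hn{y-y'}$. For the second, note that $q$ is its own projection and that all entries of $a(E(q))-q$ lie in $[0,\delta/4]$.
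\end{proof}

Besides the path we hide a bit $\omega\in\{0,1\}$, which will affect only the eigenvalue. Put
\[
H(q)=E(g(q))+\omega\min\{\tfrac14,\,(q_{v_M}-\tfrac12)_+\}\ones,\qquad h(y)=E(g(D(y))).
\]
Each coordinate $H_j$ is Lipschitz for the $\ell^\infty$ norm with constant $L=L_0+1$. Moreover,
\begin{equation}\label{hlip}
\hn{H(q)}\le1\qquad\text{and}\qquad\hn{h(y)-h(y')}\le2L\hn{y-y'} .
\end{equation}
The mapping $h$ encodes $g$, but it need not be order-preserving or convex. For $\kappa>0$ we replace it by $G\colon\R^n\to\R^n$, where
\begin{equation}\label{defG}
G_j(y)=\max_{q\in\Delta_V}\big\{\kappa\,\psi(y,q)+H_j(q)\big\}.
\end{equation}
The next lemma shows that $G$ is close to $h$ modulo constants, with an error independent of the dimension.

\begin{lem}\label{envelope}
The mapping $G$ is order-preserving, has convex coordinates, and satisfies $G(y+t\ones)=G(y)+\kappa t\ones$. For every $y$,
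\[
\hn{G(y)}\le1\qquad\text{and}\qquad\hn{G(y)-h(y)}\le L^2/(2\kappa).
\]
Every maximizer $q$ in \eqref{defG} satisfies $\|q-D(y)\|_2\le2L/\kappa$.
\end{lem}

\begin{proof}
Each $G_j$ is a maximum of affine functions of $y$ whose coefficients are nonnegative and sum to $\kappa$. This gives the first three properties. The bound $\hn{G(y)}\le1$ follows from $|H_j(q)-H_{j'}(q)|\le1$. With $r=\|q-D(y)\|_2$, inequality \eqref{concave} gives
\[
\kappa\psi(y,q)+H_j(q)\le\kappa\varphi(y)+H_j(D(y))+Lr-\kappa r^2/2,
\]
with equality at $q=D(y)$. So a maximizer has $r\le2L/\kappa$, and
\[
0\le G_j(y)-\kappa\varphi(y)-H_j(D(y))\le L^2/(2\kappa).
\]
Finally, $H(D(y))-h(y)$ is a multiple of $\ones$.
\end{proof}

\subsection{Mappings with a prescribed homogeneity matrix}\label{blocks}
Let $\eta_0\in(0,1)$ be small, depending only on $A_0$. We require $2L\eta_0\le\delta/2$, and one further condition in Lemma \ref{sync}. Set
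\[
\eta=\eta_0\gamma,\qquad\kappa=\frac{\rho-1+\eta}{\eta}\ge\frac1{\eta_0} .
\]
Let $\clip(y)_j=\max\{y_j,\ \max_ky_k-1\}$ and define
\[
f(y)=(1-\eta)\clip(y)+\eta\,G(y).
\]
By Lemma \ref{envelope}, $f$ is order-preserving and has convex coordinates. It satisfies $f(y+t\ones)=f(y)+\rho t\ones$ and $\hn{f(y)}\le1$.

Choose $J\subset[d]$ such that the principal submatrix of $A_0$ on $J$ is irreducible and has spectral radius $1$. Let $s$ be its positive right eigenvector, with $\max_is_i=1$. The matrix with entries $P_{il}=(A_0)_{il}s_l/s_i$, $i,l\in J$, is stochastic and irreducible. For $x\in\K_{++}$ and $i\in J$ put
\[
z_i=s_i^{-1}\ln x_i,\qquad y_i=\sum_{l\in J}P_{il}z_l .
\]
Both are vectors in $\R^n$. Define
\begin{equation}\label{defF}
F_i(x)=\begin{cases}\exp\big(s_if(y_i)\big)\prod_{l\notin J}\|x_l\|_\infty^{A_{il}}&\text{if }i\in J,\\[3pt]
\ones\prod_{l=1}^d\|x_l\|_\infty^{A_{il}}&\text{if }i\notin J.\end{cases}
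\end{equation}
Let $i,l\in J$. Multiplying $x_l$ by $\alpha$ adds $(s_i\rho P_{il}/s_l)\ln\alpha=A_{il}\ln\alpha$ to $s_if(y_i)$. So $F$ has homogeneity matrix $A$. It is log-convex and belongs to $\B(A,n)$. We let $\mathcal F$ consist of the mappings \eqref{defF} for all paths and both values of $\omega$.

\begin{lem}\label{sync}
If $\eta_0$ is small enough and $\res_F(x)\le\eta_0\eta\min_is_i$, then for every $i\in J$,
\[
\|D(y_i)-e_M\|_\infty\le\delta/2\qquad\text{and}\qquad G(y_i)=E(e_M)+\big(\kappa\varphi(y_i)+\omega/4\big)\ones .
\]
\end{lem}

\begin{proof}
Put $\eps=\eta_0\eta$. For $i\in J$ we have $\hn{f(y_i)-z_i}\le\eps$. Hence $\hn{z_i}\le1+\eps$, and therefore $\hn{y_i}\le1+\eps$. It follows that $\hn{\clip(y_i)-y_i}\le\eps$, so
\begin{equation}\label{step}
\hn{z_i-y_i-\eta(G(y_i)-y_i)}\le2\eps .
\end{equation}
In particular $\hn{z_i-y_i}\le5\eta$.

Since $P$ is irreducible, the rows of $I-P$ span the vectors with sum zero. So each difference $z_i-z_l$ is a linear combination of the vectors $z_k-y_k$, with coefficients depending only on $P$. The $y_i$ are convex combinations of the $z_l$. We obtain
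\begin{equation}\label{close}
\hn{y_i-y_l}\le C_1\eta\qquad\text{for }i,l\in J,
\end{equation}
where $C_1$ depends only on $A_0$.

Let $\nu$ be the stationary distribution of $P$. Then $\sum_l\nu_l(z_l-y_l)=0$. Averaging \eqref{step} and dividing by $\eta$ gives $\hn{\sum_l\nu_l(G(y_l)-y_l)}\le2\eta_0$. By Lemma \ref{envelope}, \eqref{hlip} and \eqref{close}, every $i\in J$ satisfies
\[
\hn{h(y_i)-y_i}\le2\eta_0+L^2\eta_0+(2L+1)C_1\eta_0 .
\]
We choose $\eta_0$ so that the right-hand side is at most $\delta/4$. Let $q=D(y_i)$. By Lemma \ref{decode},
\[
\|q-g(q)\|_\infty\le\|D(y_i)-D(h(y_i))\|_\infty+\|D(E(g(q)))-g(q)\|_\infty\le\delta/2 .
\]
The first claim follows from Lemma \ref{hidden}(c).

By Lemma \ref{envelope} and $2L/\kappa\le\delta/2$, all maximizers defining $G(y_i)$ lie in the $\ell^\infty$-ball of radius $\delta$ around $e_M$. On this ball $H$ equals $E(e_M)+(\omega/4)\ones$, by Lemma \ref{hidden}(b). The ball also contains $D(y_i)$, so the second claim follows.
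\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We prove part 1. A positive eigenvector $x$ exists, and Lemma \ref{sync} applies to it. For $i\in J$ we have $\hn{z_i}=\hn{f(y_i)}\le1$, so $\clip(y_i)=y_i$. Hence, modulo multiples of $\ones$,
\[
z_i-E(e_M)=(1-\eta)\sum_{l\in J}P_{il}\big(z_l-E(e_M)\big).
\]
Taking the largest seminorm over $i\in J$ shows that $\hn{z_i-E(e_M)}=0$. So $x_i$ is proportional to $\exp(s_iE(e_M))$ for $i\in J$, and to $\ones$ for $i\notin J$.

We next compute the effect of $\omega$. The positive eigenvector does not depend on it. By Lemma \ref{sync}, changing $\omega$ from $0$ to $1$ multiplies $\lambda_i$ by $e^{s_i\eta/4}$ for $i\in J$ and leaves the other $\lambda_i$ unchanged. By continuity, each $F_i(x)$ with $x\in\K_+$ is either zero or positive. So an eigenvector on the boundary of the cone has some $\lambda_i=0$. Therefore changing $\omega$ multiplies $r_b(F)$ by
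\begin{equation}\label{ratio}
\exp\Big(\frac{\eta_0\gamma}4\sum_{i\in J}b_is_i\Big).
\end{equation}

Now we simulate evaluations by probes. If $x'$ is close enough to $x$, then the maximizers in \eqref{defG} needed for $F_i(x')$ are within $\ell^\infty$-distance $\delta$ of $D(y_i)$, where $y_i$ is computed from $x$. The point $D(y_i)$ does not depend on the path. By Lemma \ref{hidden}(d), the germ of $F$ at $x$ is thus determined by $\omega$ and at most $6d$ probes. If none of these probes is $v_M$, then $D(y_i)_{v_M}\le1/3$ for all $i\in J$. In that case the term of $H$ containing $\omega$ vanishes near each $D(y_i)$, and the probes alone determine the germ.

Choose the path and $\omega$ uniformly and independently. Consider an algorithm which makes at most $K$ evaluations, where $6dK+1\le M/20$.

For part 2, let $c\le\eta_0^2\min_is_i$. If the output $x$ has $\res_F(x)\le c\gamma$, then by Lemma \ref{sync} the largest coordinate of $D(y_i)$ is at $v_M$. So one more probe finds $v_M$. By Lemma \ref{probe}, this happens with probability at most $1/18$.

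For part 3, let $c$ be so small that $e^{2c\gamma}$ is less than \eqref{ratio}. For a given path, an estimate can then be correct for at most one value of $\omega$. Unless $v_M$ is probed, the output does not depend on $\omega$. So the success probability is at most $1/2+1/18<2/3$.

In both cases a correct algorithm must have $6dK+1>M/20$. Since $M+1\ge e^{c_0n}$, we get $K\ge e^{cn}$ when $c\le c_0/2$ and $n$ is large.
\end{proof}

\section{Eigenvectors of positive tensors}\label{tensors}
An algorithm that reads the entries of a tensor is not a black-box algorithm, so Theorem \ref{lower} does not apply to it. The threshold is nevertheless the same. Recall from Example \ref{extensor} that $F_T$ has $\rho(A)\le1$ exactly when $p\ge m$.

\begin{thm}\label{tensorthm}
Fix an integer $m\ge2$ and a rational $p>1$. Consider the following problem: given a tensor $T$ of order $m$ with positive rational entries and an accuracy $\eps$, with $1/\eps$ in unary, find a positive $x$ with $\res_{F_T}(x)\le\eps$. This problem is solvable in polynomial time if $p\ge m$, and it is \PPAD-complete if $p<m$. Hardness holds for tensors in which the ratio of any two entries is bounded by a polynomial in the dimension and $1/\eps$.
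\end{thm}

The case $p=2$, $m\ge3$ is the problem of finding a positive $Z$-eigenvector. The case $m=2$ shows that the equation $Wx=\lambda x^{1/\theta}$, with $W$ a positive matrix, is already \PPAD-complete for every fixed rational $\theta>1$. The tensors in the reduction are not symmetric, and we make no claim about symmetric ones.

The idea is that a chain of copies of the variables turns the exponent $\theta$ into a large exponent $\Theta$. A solution of $z\propto(Bz)^\Theta$ is a smoothed best response to itself, as in the quantal response equilibria of \cite{MPa}, and so it satisfies \eqref{eq}.

\subsection{Amplification of the exponent}
Fix a rational $\theta>1$, and let $B$ and $\xi$ be as in Theorem \ref{nash}. Let $R\ge0$ be the least integer with
\[
\Theta:=\theta^{R+1}\ge\frac4\xi\ln\frac{4k}\xi .
\]
Put $N=k(R+1)$ and write $x\in\R^N$ as $(x_0,\dots,x_R)$ with $x_\ell\in\R^k$. For $0<\eps<1$ define a positive $N\times N$ matrix $W$ by
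\[
(Wx)_0=Bx_R+\frac\eps N\langle\ones,x\rangle\ones,\qquad(Wx)_\ell=x_{\ell-1}+\frac\eps N\langle\ones,x\rangle\ones\quad(1\le\ell\le R).
\]

\begin{lem}\label{chain}
One can choose $\eps$, with $1/\eps$ polynomial in $k/\xi$, such that the following holds. If $x$ is positive and $\mu((Wx)^\theta,x)\le\eps$, then $z=x_R/\|x_R\|_1$ satisfies \eqref{eq}.
\end{lem}

\begin{proof}
Since $\theta\neq1$, we may rescale $x$ so that
\begin{equation}\label{sandwich}
(Wx)^\theta\le x\le e^\eps(Wx)^\theta .
\end{equation}
Let $u=Bx_R$, $U=\max_ju_j$ and $S=\|x_R\|_1$. Then $S\le U\le2S$. The left inequality in \eqref{sandwich} gives $x_0\ge u^\theta$ and $x_\ell\ge x_{\ell-1}^\theta$. Hence
\[
U^\Theta\le S\le U,
\]
so $U\le1$. It follows that $x_R\le\ones$, and then $x_\ell\le\ones$ for all $\ell$, by downward induction.

With $x_{-1}=u$, the right inequality in \eqref{sandwich} now gives
\[
x_{\ell,j}\le e^\eps(x_{\ell-1,j}+\eps)^\theta\le x_{\ell-1,j}^\theta+C\eps,
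\]
where $C$ depends only on $\theta$. The function $t\mapsto t^\theta$ is $\theta$-Lipschitz on $[0,1]$. By induction,
\begin{equation}\label{track}
x_{\ell,j}\le u_j^{\theta^{\ell+1}}+\beta\quad(0\le\ell\le R),\qquad\text{where }\beta=\frac{C\Theta\eps}{\theta-1}.
\end{equation}

The row sums of $W$ are at most $3k$. So \eqref{sandwich} gives $\|x\|_\infty\le e(3k\|x\|_\infty)^\theta$, that is,
\[
\|x\|_\infty\ge m_0:=\big(e(3k)^\theta\big)^{-1/(\theta-1)} .
\]
Choose $\eps$ so that $\beta\le\xi m_0/(16k)$. This is possible with $1/\eps$ polynomial in $k/\xi$. By \eqref{track} we have $m_0\le U+\beta$, so $S\ge U/2\ge m_0/4$.

If $u_j\le(1-\xi/4)U$, then \eqref{track} and $S\ge U^\Theta$ give
\[
z_j\le(1-\xi/4)^\Theta+\frac{4\beta}{m_0}\le\frac{\xi}{2k}.
\]
So these indices carry total mass at most $\xi/2$. The vector $Bz=u/S$ has entries in $[1,2]$, and at all other indices it is within $\xi/2$ of its maximum. This proves \eqref{eq}.
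\end{proof}

\begin{proof}[Proof of Theorem \ref{tensorthm}]
Put $\theta=(m-1)/(p-1)$. Let $D_0\ge1$ be an integer bound for $\mu(F_T(x),\ones)$. By Example \ref{extensor} we can take $D_0$ polynomial in the input length.

If $\theta\le1$, then Theorem \ref{easy}, after normalizing the radius, reaches the residual $\eps/2$ in a number of steps polynomial in $D_0/\eps$. Each step is nonexpansive in the Hilbert metric. So rounding errors accumulate at most linearly, and polynomial precision suffices.

Let $\theta>1$. Consider the mapping which sends $y$ to $\ln F_T(e^y)$ minus its smallest entry. It is a $2\theta$-Lipschitz self-mapping of the cube $[0,D_0]^n$ in the $\ell^\infty$ norm. If it moves $y$ by at most $\eps/4$, then $e^y$ has residual at most $\eps/2$. So the problem is in \PPAD.

For hardness, take $W$ and $\eps$ from Lemma \ref{chain} and let $T_{jj_2\dots j_m}=W_{jj_2}\cdots W_{jj_m}$. Then $F_T(x)=(Wx)^\theta$. The tensor has polynomial size, and the entries of $W$ lie in $[\eps/N,3]$. The result follows from Lemma \ref{chain} and Theorem \ref{nash}.
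\end{proof}

\section{Multilinear PageRank}\label{pagerank}
A nonnegative $N\times N\times N$ tensor $\mathcal P$ is stochastic if $\sum_i\mathcal P_{ijl}=1$ for all $j,l$. We read $\mathcal P_{ijl}$ as the probability that the pair of states $(j,l)$ produces the state $i$. Given $\alpha\in(0,1)$ and $v\in\Delta_N$, a multilinear PageRank vector \cite{GLY} is a fixed point in $\Delta_N$ of
\[
\Phi(x)=\alpha\,\mathcal Px^2+(1-\alpha)v .
\]
The mapping $\Phi$ is $2\alpha$-Lipschitz in $\ell^1$, so $2\alpha$ plays the role of $\rho(A)$. Gleich, Lim and Yu proved uniqueness and global convergence for $\alpha<1/2$, and found instances with larger $\alpha$ on which the standard iterations fail \cite{GLY}. The next theorem shows that this difficulty is intrinsic.

\begin{thm}\label{prthm}
Fix a rational $\alpha\in(0,1)$. Consider the following problem: given rational $\mathcal P$ and $v$ and an accuracy $\eps$, with $1/\eps$ in unary, find $x\in\Delta_N$ with $\|\Phi(x)-x\|_1\le\eps$. This problem is solvable in polynomial time if $\alpha\le1/2$. It is \PPAD-complete if $\alpha>1/2$, even when $v$ is uniform.
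\end{thm}

The reduction again uses a chain. It now amplifies a small amount of mass, by a factor of up to $2\alpha$ at each link.

\subsection{Amplification of the mass}
Let $\alpha>1/2$, and let $B$ and $\xi$ be as in Theorem \ref{nash}. Put $c_1=1-(2\alpha)^{-1/2}$ and fix a positive rational $c_2\le c_1^2/100$. For an integer $R\geq 0$ let
\[
\beta=\frac{c_2}{R+1},\qquad\sigma=\frac{c_2\,\xi}{k(R+1)^2},\qquad\eps=\tfrac12\beta\sigma(2\alpha)^{-R}.
\]
Take the least $R$ with $(2\alpha)^{R/2}\beta\sigma\ge16$. Then $R=O(\ln(2k/\xi))$, and $1/\eps$ is polynomial in $k/\xi$.

There are $k(R+1)$ \emph{active} states $(\ell,j)$, with $0\le\ell\le R$ and $j\in[k]$, and $\lceil k(R+1)/\eps\rceil$ \emph{neutral} states. The vector $v$ is uniform, so it gives the active states total mass at most $\eps$. The tensor $\mathcal P$ is defined by the following rules.
\begin{itemize}
\item A neutral state and a state $(\ell,j)$ with $\ell<R$, in either order, produce $(\ell+1,j)$.
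\item The ordered pair $((R,j),(R,j'))$ produces $(0,j)$ with probability $\beta B_{jj'}$.
\item Two neutral states produce each state $(0,j)$ with probability $\beta\sigma$.
\item All remaining probability goes to one fixed neutral state.
\end{itemize}
For $x\in\Delta_N$, let $x_\ell\in\R^k$ be its part on the states $(\ell,\cdot)$.

\begin{lem}\label{mass}
If $\|\Phi(x)-x\|_1\le\eps$, then $x_R\ne0$ and $z=x_R/\|x_R\|_1$ satisfies \eqref{eq}.
\end{lem}

\begin{proof}
Let $t$ be the mass of $x$ on the neutral states. Put
\[
a=2\alpha t,\qquad u=x_R\circ Bx_R+\sigma t^2\ones,
\]
and note that $\|u\|_1\le3$. The equations $x_0=\alpha\beta u$ and $x_\ell=ax_{\ell-1}$, $1\le\ell\le R$, hold up to errors of total $\ell^1$ norm at most $2\eps$. Since $a\le2\alpha$, we get
\begin{equation}\label{layers}
\|x_\ell-a^\ell\alpha\beta u\|_1\le2\eps(2\alpha)^R=\beta\sigma\qquad(0\le\ell\le R).
\end{equation}

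We claim that $1\le a\le\sqrt{2\alpha}$. If $a>\sqrt{2\alpha}$, then $t\ge1/2$, and \eqref{layers} gives
\[
\|x_R\|_1\ge(2\alpha)^{R/2}\beta\sigma/8-\beta\sigma>1,
\]
which is impossible. So $a\le\sqrt{2\alpha}$, and the active mass $1-t$ is at least $c_1$. If $a<1$, then \eqref{layers} bounds the active mass by $4\beta(R+1)=4c_2<c_1$, which is again impossible.

Let $S=\|x_R\|_1$. Since $a\ge1$, we have $t\ge1/2$, and \eqref{layers} gives $\|x_\ell\|_1\le S+2\beta\sigma$ for all $\ell$. Therefore
\[
S\ge\frac{c_1}{R+1}-2\beta\sigma\ge\frac{c_1}{2(R+1)} .
\]
Dividing \eqref{layers} for $\ell=R$ by $S$ yields
\begin{equation}\label{repl}
z_j=\lambda\big(z_j(Bz)_j+\tau\big)+\zeta_j\qquad(j\in[k]),
\end{equation}
where $\lambda=a^R\alpha\beta S$, $\tau=\sigma t^2/S^2$ and $\|\zeta\|_1\le\beta\sigma/S\le\sigma/50$. The bounds on $t$ and $S$ give $\sigma/4\le\tau\le\xi/(2k)$.

Summing \eqref{repl} over $j$ shows that
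\[
\lambda\,(z^\top Bz+k\tau)\ge1-\sigma/50 .
\]
As $z^\top Bz+k\tau\le3$, we have $\lambda\ge1/6$. Hence $\lambda\tau\ge\sigma/24>|\zeta_j|$. So \eqref{repl} gives $z_j(1-\lambda(Bz)_j)>0$ for every $j$. We conclude that
\[
(Bz)_j<\frac1\lambda\le\frac{z^\top Bz+k\tau}{1-\sigma/50}\le z^\top Bz+k\tau+\sigma\le z^\top Bz+\xi.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{prthm}]
Let $\alpha\le1/2$ and $\eps\le 1$. Replacing $\alpha$ by $(1-\eps/2)\alpha$ changes $\Phi$ by at most $\eps/2$ in $\ell^1$. The new mapping is a contraction with factor at most $1-\eps/2$. So $O(\eps^{-1}\ln(2/\eps))$ iterations in polynomial precision suffice.

Let $\alpha>1/2$. The problem is in \PPAD\ because $\Phi$ is an explicit Lipschitz self-mapping of the simplex. The tensor constructed above has polynomial size, so hardness follows from Lemma \ref{mass} and Theorem \ref{nash}.
\end{proof}

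\begin{thebibliography}{99}\small
\bibitem{Bab} Y.~Babichenko, \emph{Query complexity of approximate Nash equilibria}, J. ACM 63 (2016).
\bibitem{CZ} K.~C.~Chang and T.~Zhang, \emph{On the uniqueness and non-uniqueness of the positive $Z$-eigenvector for transition probability tensors}, J. Math. Anal. Appl. 408 (2013), 525--540.
\bibitem{CDT} X.~Chen, X.~Deng and S.-H.~Teng, \emph{Settling the complexity of computing two-player Nash equilibria}, J. ACM 56 (2009).
\bibitem{CLY} X.~Chen, Y.~Li and M.~Yannakakis, \emph{Computing a fixed point of contraction maps in polynomial queries}, Proc. STOC 2024.
\bibitem{EY} K.~Etessami and M.~Yannakakis, \emph{On the complexity of Nash equilibria and other fixed points}, SIAM J. Comput. 39 (2010), 2531--2597.
\bibitem{FGH} S.~Friedland, S.~Gaubert and L.~Han, \emph{Perron--Frobenius theorem for nonnegative multilinear forms and extensions}, Linear Algebra Appl. 438 (2013), 738--749.
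\bibitem{GKT} D.~Gale, H.~W.~Kuhn and A.~W.~Tucker, \emph{On symmetric games}, in Contributions to the Theory of Games I, Princeton University Press, 1950, 81--87.
\bibitem{GHT} A.~Gautier, M.~Hein and F.~Tudisco, \emph{Computing the norm of nonnegative matrices and the log-Sobolev constant of Markov chains}, arXiv:2002.02447.
\bibitem{GTH} A.~Gautier, F.~Tudisco and M.~Hein, \emph{The Perron--Frobenius theorem for multihomogeneous mappings}, SIAM J. Matrix Anal. Appl. 40 (2019), 1179--1205.
\bibitem{GTH2} A.~Gautier, F.~Tudisco and M.~Hein, \emph{A unifying Perron--Frobenius theorem for nonnegative tensors via multihomogeneous maps}, SIAM J. Matrix Anal. Appl. 40 (2019), 1206--1231.
\bibitem{GLY} D.~F.~Gleich, L.-H.~Lim and Y.~Yu, \emph{Multilinear PageRank}, SIAM J. Matrix Anal. Appl. 36 (2015), 1507--1541.
\bibitem{Goe} K.~Goebel, \emph{On the minimal displacement of points under Lipschitzian mappings}, Pacific J. Math. 45 (1973), 151--163.
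\bibitem{HL} C.~J.~Hillar and L.-H.~Lim, \emph{Most tensor problems are NP-hard}, J. ACM 60 (2013).
\bibitem{HPV} M.~D.~Hirsch, C.~H.~Papadimitriou and S.~A.~Vavasis, \emph{Exponential lower bounds for finding Brouwer fixed points}, J. Complexity 5 (1989), 379--416.
\bibitem{LN} B.~Lemmens and R.~Nussbaum, \emph{Nonlinear Perron--Frobenius Theory}, Cambridge University Press, 2012.
\bibitem{MPa} R.~D.~McKelvey and T.~R.~Palfrey, \emph{Quantal response equilibria for normal form games}, Games Econom. Behav. 10 (1995), 6--38.
\bibitem{MP} B.~Meini and F.~Poloni, \emph{Perron-based algorithms for the multilinear PageRank}, Numer. Linear Algebra Appl. 25 (2018).
\bibitem{Pap} C.~H.~Papadimitriou, \emph{On the complexity of the parity argument and other inefficient proofs of existence}, J. Comput. System Sci. 48 (1994), 498--532.
\bibitem{Rub} A.~Rubinstein, \emph{Settling the complexity of computing approximate two-player Nash equilibria}, Proc. FOCS 2016.
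\bibitem{Sma} S.~Smale, \emph{On the differential equations of species in competition}, J. Math. Biol. 3 (1976), 5--7.
\end{thebibliography}
\end{document}
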